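# THE ERGODIC THEOREMS OF AKCOGLU, CHACON AND DUNFORD–SCHWARTZ WITHOUT LINEARITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brunk [6] showed that martingale convergence survives when σ-fields are replaced by σ-lattices, although conditional expectation then ceases to be linear. What remains is an operator which preserves order and reduces distances. Here we ask whether the pointwise ergodic theorems for operators need linearity, and find that three of the principal ones do not. The tool is the extremizing property in Section 3 of [6], applied to the time variable.

Let $(\Omega,\mathfrak A,\mu)$ be a σ-finite measure space, and let $U$ be an operator, not assumed linear, from the real space $L_p$ into itself. It *reduces $L_s$ distance* if $\|UY-UZ\|_s\le\|Y-Z\|_s$ for all $Y,Z\in L_p$. It *preserves order* if $Y\le Z$ implies $UY\le UZ$. For a starting point $X\in L_p$ set

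$$F=UX-X,\qquad S_n=U^nX-X,\qquad A_n=S_n/n. \tag{1.1}$$

If $X=0$ and $UZ=F+TZ$ with $T$ linear, then $A_n$ is the usual ergodic average $(F+TF+\cdots+T^{n-1}F)/n$.

The main result is Theorem 3.2. *If $1<p<\infty$, and $U$ preserves order and reduces $L_p$ distance, then $A_n$ converges almost everywhere, and*

$$\big\|\sup\nolimits_n|A_n|\big\|_p\le\frac{p}{p-1}\|F\|_p .$$

For linear $T$ this is Akcoglu's theorem [1], with the same constant. His proof dilates $T$ to an isometry. The proof below uses no dilation, and is short even as a proof of the linear case.

In Section 4 order is not assumed to be preserved. We prove a nonlinear form of Chacon's ratio theorem [8], for operators which reduce $L_1$ distance and have an admissible sequence of denominators. It contains the theorems of Chacon and Ornstein [9] and of Dunford and Schwartz [11] for real integrable functions. We show that $A_n$ converges almost everywhere whenever $U$ reduces both $L_\infty$ distance and $L_p$ distance for some $1\le p<\infty$. Finally, for operators which reduce $L_1$ and $L_\infty$ distances, and for $r>2$, we bound the $r$-variation of $\{A_n\}$ in $L_p$ when $1<p\le r$. No such bound holds when $p>r$, so at this point linearity does matter.

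Convergence of $A_n$ in norm is known for $1<p<\infty$, without any hypothesis on order; see Pazy [19] for $p=2$ and Kohlberg and Neyman [16] in general. For pointwise convergence the choice of average is important. Krengel [17] showed that the arithmetic means of the iterates of a nonlinear order preserving contraction need not converge almost everywhere. The pointwise study of the averages (1.1) is due to Wittmann [20], and was continued by Lin and Wittmann [18]. Those two papers, which are described here from memory, give theorems of Hopf's type for order preserving operators subject to conditions in both $L_1$ and $L_\infty$. We claim no novelty for convergence or for the maximal inequality in that case. Theorem 3.2 assumes nothing in $L_1$ or $L_\infty$, and Section 4 assumes nothing about order.

Our device of applying $U$ to an extremal object and shifting the index by one descends from Garsia's proof of Hopf's lemma [12] and from Bishop's work on upcrossings [4]. The new point is that the extremal object is a whole path, whose energy depends only on differences. A distance reducing operator cannot increase such an energy, whether or not it is linear.

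**2. Conditional expectation given a chain, and the taut string.** This section concerns finite sequences of real numbers. We write $\nabla g_k=g_k-g_{k-1}$. Let $\Phi\ge0$ be a convex function on the reals with $\Phi(0)=0$, and let $\phi$ be a nondecreasing determination of $\Phi'$ with $\phi(0)=0$. As in [6], set

$$\Delta_\Phi(x,z)=\Phi(x)-\Phi(z)-(x-z)\phi(z)=\int_x^z[\phi(z)-\phi(t)]\,dt\ \ge0 .$$

The last expression shows that $\Delta_\Phi(x,z)$ is nondecreasing in $z$ for $z\ge x$.

The least concave majorant $g$ of $h=(h_0,\dots,h_n)$ is obtained by taking for $g_k$ the largest of $h_k$ and the numbers $[(j-k)h_i+(k-i)h_j]/(j-i)$, $i<k<j$. It agrees with $h$ at $0$, at $n$, and wherever its slope changes. It is well known [2] that $\nabla g=E(\nabla h\mid\mathfrak M)$, where $\mathfrak M$ is the σ-lattice of initial segments of $\{1,\dots,n\}$ with counting measure. The first lemma is thus a case of Corollary 3.1 of [6].

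LEMMA 2.1. *If $g$ is the least concave majorant of $h$, then*

$$\sum_{k=1}^n\Phi(\nabla h_k)=\sum_{k=1}^n\Phi(\nabla g_k)+\sum_{k=1}^n\Delta_\Phi(\nabla h_k,\nabla g_k).$$

PROOF. On each maximal block of indices where $\nabla g$ is constant, $\nabla h$ and $\nabla g$ have the same sum. Hence $\sum_k(\nabla h_k-\nabla g_k)\phi(\nabla g_k)=0$, which is the assertion. ∎

We need also a two-sided analogue, familiar in regression as the taut string [2], [10]. Let reals $s_k$, weights $w_k>0$ and radii $r_k\ge0$ be given, $1\le k\le n$. The *taut string* is the unique $g$ which minimizes $\sum_k(\nabla g_k)^2/w_k$ subject to

$$g_0=0,\qquad |g_k-s_k|\le r_k\quad(1\le k\le n).$$

Its *slopes* are $y_k=\nabla g_k/w_k$, and we put $y_{n+1}=0$.

Writing $g_k=s_k+r_ku_k$ with $u\in[-1,1]^n$, one sees from compactness and the uniqueness of $g$ that $g$ is a continuous function of $(s,w,r)$. Truncating $g$ at $\pm\max|s_k|$ respects the constraints and does not increase the sum. Hence

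$$\max|g_k|\le\max|s_k|. \tag{2.1}$$

LEMMA 2.2. *Let $\sigma\ge0$. If $h_0=0$ and $|h_k-s_k|\le r_k-\sigma$ for $1\le k\le n$, then*

$$\sum_{k=1}^n w_k\Phi(\nabla h_k/w_k)\ \ge\ \sum_{k=1}^n w_k\Phi(y_k)+\sigma J,\qquad\text{where}\quad J=\sum_{k=1}^n|\phi(y_k)-\phi(y_{k+1})|.$$

PROOF. By convexity and summation by parts, the first sum exceeds the second by at least

$$\sum_{k=1}^n\phi(y_k)(\nabla h_k-\nabla g_k)=\sum_{k=1}^n[\phi(y_k)-\phi(y_{k+1})](h_k-g_k).$$

The derivative with respect to $g_k$ of the quantity minimized by $g$ is $2(y_k-y_{k+1})$. So if $y_k>y_{k+1}$, then $g_k=s_k-r_k$ and $h_k-g_k\ge\sigma$. If $y_k<y_{k+1}$, then $g_k=s_k+r_k$ and $h_k-g_k\le-\sigma$. In every case the $k$th term on the right is at least $\sigma|\phi(y_k)-\phi(y_{k+1})|$. ∎

For $\alpha\le\beta$, a sequence *crosses $[\alpha,\beta]$ at least $m$ times* if it has a subsequence of $m+1$ terms which are alternately less than $\alpha$ and greater than $\beta$. The subsequence may begin on either side.

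LEMMA 2.3. *Set $t_k=w_1+\cdots+w_k$. Then $\max|y_k|\ge\max|g_k/t_k|$, and $y_1,\dots,y_n$ crosses each interval $[\alpha,\beta]$ at least as often as $g_1/t_1,\dots,g_n/t_n$ does.*

PROOF. The number $g_k/t_k$ is a weighted mean of $y_1,\dots,y_k$. This gives the first statement, and also supplies the first term of the required subsequence. If $i<j$, $g_i/t_i<\alpha$ and $g_j/t_j>\beta$, then $g_j-g_i>\beta(t_j-t_i)$, so $y_k>\beta$ for some $i<k\le j$. A crossing in the other direction is treated in the same way. ∎

**3. Order preserving operators in $L_p$.** In this section $1<p<\infty$, $q=p/(p-1)$, and $\|\cdot\|$ is the $L_p$ norm. The operator $U:L_p\to L_p$ preserves order and reduces $L_p$ distance. Since $(UY-UZ)^+\le U(Y\vee Z)-UZ$, we have also

$$\|(UY-UZ)^+\|\le\|(Y-Z)^+\|. \tag{3.1}$$

Along with $A_n$ we treat the *discounted means* $B_n$, defined by

$$X+nB_n=U\big(X+(n-1)B_n\big).$$

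The contraction principle gives a unique solution. In the linear case it is the Abel mean $n^{-1}\sum_{j\ge0}(1-1/n)^jT^jF$.

Replacing $U$ by $Z\mapsto U(X+Z)-X$, and $X$ by $0$, changes neither the hypotheses nor $F$, $A_n$, $B_n$. We may therefore take $X=0$ whenever only one starting point is involved, here and in Section 4. The same substitution leaves unchanged the number

$$\rho=\inf\{\|UY-Y\|:Y\in L_p\}.$$

The following lemma and its proof are from [16].

LEMMA 3.1. *$\|A_N\|\ge\rho$ for every $N$.*

PROOF. Take $X=0$ and $\epsilon>0$. By the contraction principle there is a $Y$ with $UY=(1+\epsilon)Y$, and then $\epsilon\|Y\|\ge\rho$. For $k\ge1$,

$$\|S_{k-1}-Y\|\ge\|S_k-(1+\epsilon)Y\|\ge(1+\epsilon)\|S_k-Y\|-\epsilon\|S_k\|\ge\|S_k-Y\|+\rho-2\epsilon\|S_k\|.$$

Adding these gives $\|S_N\|\ge\|Y\|-\|S_N-Y\|\ge N\rho-2\epsilon\sum_{k\le N}\|S_k\|$. Let $\epsilon\to0$. ∎

We write $\Delta_p$ for $\Delta_\Phi$ when $\Phi(x)=|x|^p$.

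THEOREM 3.1. *There is a $W\in L_p$ such that $A_n\le W$ and $B_n\le W$ for all $n$, and such that*

$$\|W^+\|\le q\|F^+\|, \tag{3.2}$$

$$\int\Delta_p(F,W)\,d\mu\le\|F\|^p-\rho^p. \tag{3.3}$$

PROOF. Take $X=0$. We define paths $G^n=(G^n_0,\dots,G^n_n)$ with entries in $L_p$, beginning with $G^0_0=0$. Given $G^{n-1}$, set

$$H^n_0=0,\qquad H^n_k=UG^{n-1}_{k-1}\quad(1\le k\le n). \tag{3.4}$$

At each point of $\Omega$, let $G^n$ be the least concave majorant of $H^n$. Its entries lie in $L_p$ by the formula in Section 2. By induction,

$$G^n_0=0,\qquad H^n_1=F,\qquad G^n_n=S_n.$$

Further, $G^{n+1}_k\ge G^n_k$ for $k\le n$. This is clear for $n=0$. If it holds with $n-1$ in place of $n$, then $H^{n+1}_k\ge H^n_k$ for $k\le n$, because $U$ preserves order. The restriction of $G^{n+1}$ is then a concave majorant of $H^n$, which completes the induction.

Set $W_n=G^n_1$, so that $F=W_1\le W_2\le\cdots$, and let $W=\lim W_n$. By concavity $G^n_k\le kW$. In particular $A_n\le W$.

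To treat $B_k$, fix $k$ and put $\Psi Z=U((1-1/k)Z)$. This is an order preserving strict contraction with fixed point $kB_k$. For $n>k$ concavity gives $G^{n-1}_{k-1}\ge(1-1/k)G^{n-1}_k$, so that $G^n_k\ge H^n_k\ge\Psi G^{n-1}_k$. Hence $kW\ge\Psi^jS_k$ for every $j$. Letting $j\to\infty$ gives $B_k\le W$.

Now let $\Phi(x)$ be either $|x|^p$ or $(x^+)^p$. Define the finite numbers

$$E_n=\sum_{k=1}^n\int\Phi(\nabla G^n_k)\,d\mu,\qquad E_0=0.$$

For $k\ge2$ we have $\nabla H^n_k=UG^{n-1}_{k-1}-UG^{n-1}_{k-2}$. The hypothesis on $U$, or (3.1), therefore yields

$$\sum_{k=1}^n\int\Phi(\nabla H^n_k)\,d\mu\le\int\Phi(F)\,d\mu+E_{n-1}.$$

Apply Lemma 2.1 to the left member, and keep only the term $k=1$ of the last sum in that lemma. The result is

$$E_n+\int\Delta_\Phi(F,W_n)\,d\mu\le\int\Phi(F)\,d\mu+E_{n-1}. \tag{3.5}$$

By Jensen's inequality $E_N\ge N\int\Phi(A_N)\,d\mu$. Adding (3.5) over $n\le N$, we obtain

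$$\frac1N\sum_{n=1}^N\int\Delta_\Phi(F,W_n)\,d\mu\le\int\Phi(F)\,d\mu-\int\Phi(A_N)\,d\mu .$$

The terms on the left are nondecreasing in $n$, because $F\le W_n\le W_{n+1}$. Letting $N\to\infty$, we conclude that for every $n$

$$\int\Delta_\Phi(F,W_n)\,d\mu\le\int\Phi(F)\,d\mu-\inf_N\int\Phi(A_N)\,d\mu . \tag{3.6}$$

For $\Phi(x)=(x^+)^p$ we have $\Delta_\Phi(x,z)=(x^+)^p+(p-1)(z^+)^p-px(z^+)^{p-1}$. Thus (3.6) and Hölder's inequality give

$$(p-1)\|W_n^+\|^p\le p\int F\,(W_n^+)^{p-1}\,d\mu\le p\|F^+\|\,\|W_n^+\|^{p-1}.$$

Monotone convergence proves (3.2). Since $W\ge F$, it follows that $W\in L_p$. For $\Phi(x)=|x|^p$, (3.3) follows from (3.6), Lemma 3.1 and monotone convergence. ∎

In the linear theory one passes from a maximal inequality to convergence by decomposing $F$. That is not possible here. Instead we move the starting point until the right member of (3.3) is small.

THEOREM 3.2. *Let $1<p<\infty$, and let $U:L_p\to L_p$ preserve order and reduce $L_p$ distance. Then for every $X\in L_p$,*

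$$\big\|\sup\nolimits_n(|A_n|\vee|B_n|)\big\|_p\le\frac p{p-1}\,\|UX-X\|_p . \tag{3.7}$$

*The sequences $\{A_n\}$ and $\{B_n\}$ converge almost everywhere and in $L_p$ to a common limit $A_\infty$, which does not depend on $X$. It is the unique element of least norm in the closure of $\{UY-Y:Y\in L_p\}$.*

PROOF. Apply Theorem 3.1 also to the operator $Z\mapsto-U(-Z)$ and the starting point $-X$. We obtain a lower bound $L\in L_p$ for all $A_n$ and $B_n$, with

$$\|L^-\|\le q\|F^-\|,\qquad\int\Delta_p(F,L)\,d\mu\le\|F\|^p-\rho^p.$$

Each of $|A_n|$, $|B_n|$, $|W|$, $|L|$ is at most $W^+\vee L^-$, and

$$\|W^+\vee L^-\|^p\le q^p(\|F^+\|^p+\|F^-\|^p)=q^p\|F\|^p.$$

This proves (3.7).

For each $\epsilon>0$ there is a constant $C_\epsilon$ such that

$$|x-z|^p\le\epsilon(|x|^p+|z|^p)+C_\epsilon\Delta_p(x,z)\qquad\text{for all real }x,z.$$

Indeed, by homogeneity we may suppose $|x|^p+|z|^p=1$, and $\Delta_p$ is continuous and positive on the compact part of this curve where $|x-z|^p\ge\epsilon$. Consequently

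$$\|W-F\|^p\vee\|L-F\|^p\le\epsilon(1+q^p)\|F\|^p+C_\epsilon(\|F\|^p-\rho^p). \tag{3.8}$$

Choose any starting points $X_j$ such that $F_j=UX_j-X_j$ satisfies $\|F_j\|\to\rho$. Let $L^{(j)}\le F_j\le W^{(j)}$ be the corresponding bounds. By (3.8), $\|W^{(j)}-L^{(j)}\|\to0$.

Next compare two starting points $X$ and $X'$, marking the quantities of the second by primes. We have $\|U^nX-U^nX'\|\le\|X-X'\|$. Also $Z=X+nB_n$ satisfies $Z=U(X/n+(1-1/n)Z)$, and comparison with the same equation for $Z'$ gives $\|Z-Z'\|\le\|X-X'\|$. Hence

$$\|A_n-A_n'\|\vee\|B_n-B_n'\|\le2\|X-X'\|/n .$$

Since $p>1$, the $p$th powers of these norms have a finite sum. So $A_n-A_n'\to0$ and $B_n-B_n'\to0$ almost everywhere.

Take $X'=X_j$. At almost every point, all limit points of $\{A_n\}$ and $\{B_n\}$ lie in $[L^{(j)},W^{(j)}]$ for every $j$. Along a subsequence of $j$ the lengths of these intervals tend to $0$ almost everywhere. Both sequences therefore converge almost everywhere to one limit $A_\infty$, and by (3.7) they converge in $L_p$.

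Finally, $\|A_\infty-F_j\|\le\|W^{(j)}-L^{(j)}\|\to0$. This holds for every $X$ and for every choice of $\{X_j\}$ with $\|F_j\|\to\rho$, which proves the remaining assertions. ∎

REMARK 3.1. The constant in (3.7) is best possible, since for the shift on $\ell_p$ the inequality contains Hardy's. Preservation of order cannot be omitted when $p=2$, even for linear operators [7]. We do not decide whether it can be omitted when $p\ne2$.

REMARK 3.2. Convergence fails at both endpoints. For $p=\infty$ the shift on bounded sequences shows this. For $p=1$ take two points of unit mass. Choose $\gamma$ with $\gamma(0)=0$ so that $\gamma(t)$ and $t-\gamma(t)$ are nondecreasing and $\gamma(n)/n$ diverges. Set $U(z_1,z_2)=(\gamma(t),t-\gamma(t))$, where $t=z_1+z_2+1$. Then $U$ preserves order and reduces $L_1$ distance, while $U^n0=(\gamma(n),n-\gamma(n))$.

**4. Operators which need not preserve order.** In Section 3, preservation of order ensured that $U$ carries a majorant of the orbit to another majorant. We now use a path which stays in a tube about the orbit.

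Let $U:L_1\to L_1$. A sequence $P_1,P_2,\dots$ of finite nonnegative measurable functions will be called *admissible* if, for $Y,Z\in L_1$, constants $c\ge0$, and $1\le i\le j$,

$$|Y-Z|\le c(P_i+\cdots+P_j)\quad\Longrightarrow\quad|UY-UZ|\le c(P_{i+1}+\cdots+P_{j+1}).$$

For $UZ=F+TZ$ with $T$ linear, this is equivalent to Chacon's condition [8] that $|Z|\le P_i$ imply $|TZ|\le P_{i+1}$. If $U$ reduces $L_\infty$ distance, then $P_k=1$ is admissible. If $|UY-UZ|\le T|Y-Z|$ for a positive linear contraction $T$ of $L_1$, then $P_k=T^{k-1}P_1$ is admissible for each nonnegative $P_1\in L_1$.

Set $Q_n=P_1+\cdots+P_n$. On $[P_1>0]$, let $K(\alpha,\beta)$ be the number of crossings of $[\alpha,\beta]$ by $\{S_n/Q_n\}$, and let $M=\sup_n|S_n|/Q_n$. Set both equal to $0$ elsewhere. Inequality (4.1) below is a nonlinear counterpart of Bishop's inequality [4].

THEOREM 4.1. *Let $U:L_1\to L_1$ reduce $L_1$ distance, let $\{P_k\}$ be admissible, and let $X\in L_1$. For $b>0$ and real $c$,*

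$$b\int P_1\,K(c-b,c+b)\,d\mu\le\int(|F|-|c|P_1)^+\,d\mu, \tag{4.1}$$

$$b\int_{[M>|c|+b]}P_1\,d\mu\le\int(|F|-|c|P_1)^+\,d\mu . \tag{4.2}$$

*The ratio $S_n/Q_n$ has a finite limit almost everywhere on $\bigcup_k[P_k>0]$.*

PROOF. Take $X=0$ and put $a=|c|$. We begin with a truncation which is standard in nonlinear interpolation (cf. [3]). Given $Y,Z\in L_1$, define $Z'$ by letting $Z'-Z$ be $Y-Z$ truncated at $\pm aP_k$. Then $|UZ'-UZ|\le aP_{k+1}$, and so

$$\int(|UY-UZ|-aP_{k+1})^+d\mu\le\|UY-UZ'\|_1\le\|Y-Z'\|_1=\int(|Y-Z|-aP_k)^+d\mu . \tag{4.3}$$

Fix $u>0$ with $\int u\,d\mu=1$, and let $\epsilon>0$. At each point of $\Omega$, let $G^n$ be the taut string for

$$s_k=S_k,\qquad w_k=P_k+\epsilon u,\qquad r_k=bQ_k\qquad(1\le k\le n).$$

Its entries are measurable, and are integrable by (2.1). Set $G^0_0=0$, $E_0=0$, and

$$E_n=\sum_{k=1}^n\int(|\nabla G^n_k|-aP_k)^+d\mu,\qquad I=\int(|F|-aP_1)^+d\mu .$$

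Define $H^n$ by (3.4). Then $H^n_1=F$, and (4.3) gives

$$\sum_{k=1}^n\int(|\nabla H^n_k|-aP_k)^+d\mu\le I+E_{n-1}.$$

Since $|G^{n-1}_{k-1}-S_{k-1}|\le bQ_{k-1}$ for $k\geq 2$, admissibility gives

$$|H^n_k-S_k|\le b(P_2+\cdots+P_k)=r_k-bP_1 .$$

For $k=1$ both sides of this inequality vanish. Thus Lemma 2.2 applies with $\sigma=bP_1$.

We use it with $\Phi(x)=(|x|-a)^+$, taking $\phi(x)=\operatorname{sgn}x$ for $|x|>a$ and $\phi(x)=0$ otherwise. The quantity $w_k\Phi(x/w_k)=(|x|-aw_k)^+$ lies between $(|x|-aP_k)^+-a\epsilon u$ and $(|x|-aP_k)^+$. Writing $J_n$ for the sum $J$ belonging to $G^n$, we obtain

$$E_n-na\epsilon+b\int P_1J_n\,d\mu\le I+E_{n-1}.$$

Since $E_N\ge0$, addition yields

$$b\sum_{n=1}^N\int P_1J_n\,d\mu\le NI+N^2a\epsilon . \tag{4.4}$$

Consider a point where $P_1>0$. Let $K_n$ be the number of crossings of $[c-b,c+b]$ by $S_1/Q_1,\dots,S_n/Q_n$. We have $|G^n_k-S_k|\le bQ_k$, and $t_k=Q_k+k\epsilon u\to Q_k$ as $\epsilon\to0$. The inequalities defining a crossing are strict. So for small $\epsilon$ the sequence $G^n_k/t_k$ crosses $[c,c]$ at least $K_n$ times, and by Lemma 2.3 so do the slopes. Since $y<c<y'$ implies $\phi(y')-\phi(y)\ge1$, it follows that $\liminf_{\epsilon\to0}J_n\ge K_n$.

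Fatou's lemma and (4.4) now give $b\sum_{n\le N}\int P_1K_n\,d\mu\le NI$. Divide by $N$ and let $N\to\infty$. As $K_n$ increases to $K(c-b,c+b)$, this proves (4.1).

Similarly, suppose $|S_k|>(a+b)Q_k$ for some $k\le n$. For small $\epsilon$ some slope then exceeds $a$ in absolute value. Since $\phi(y_{n+1})=0$, we have $J_n\ge1$. The same passage to the limit proves (4.2).

By (4.1) and (4.2), almost everywhere on $[P_1>0]$ the sequence $S_n/Q_n$ is bounded and crosses each nondegenerate rational interval finitely often. Hence it converges there.

For $j\ge2$, apply this to the starting point $U^{j-1}X$ and the admissible sequence $P_j,P_{j+1},\dots$. The ratio $R_n=(S_n-S_{j-1})/(Q_n-Q_{j-1})$ has a finite limit almost everywhere on $[P_j>0]$. So does

$$S_n/Q_n=S_{j-1}/Q_n+(1-Q_{j-1}/Q_n)R_n,$$

because $1/Q_n$ is monotone. ∎

From now on we take $P_k=1$, so that $K$ and $M$ refer to the averages $A_n$.

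THEOREM 4.2. *Let $1\le p<\infty$, and let $U:L_p\to L_p$ reduce both $L_p$ distance and $L_\infty$ distance. For every $X\in L_p$, $A_n$ has a finite limit almost everywhere, and*

$$\lambda^p\mu[M>\lambda]\le e\,\|F\|_p^p\qquad(\lambda>0).$$

*For $p=1$ the factor $e$ may be omitted.*

PROOF. The case $p=1$ is contained in Theorem 4.1. Let $p>1$, $X=0$, $b>0$ and $\Phi(x)=|x|^p$. Let $G^n$ be the taut string for $s_k=S_k$, $w_k=1$, $r_k=bk$. Its entries lie in $L_p$ by (2.1). Put $E_n=\sum_k\|\nabla G^n_k\|_p^p$.

The path (3.4) satisfies $|H^n_k-S_k|\le r_k-b$ and $\sum_k\|\nabla H^n_k\|_p^p\le\|F\|_p^p+E_{n-1}$. Lemma 2.2 gives $E_n+b\int J_n\,d\mu\le\|F\|_p^p+E_{n-1}$, whence

$$\frac bN\sum_{n=1}^N\int J_n\,d\mu\le\|F\|_p^p . \tag{4.5}$$

Suppose $A_1,\dots,A_n$ crosses $[c-2b,c+2b]$ at least $m$ times. By Lemma 2.3 the slopes cross $[c-b,c+b]$ at least $m$ times, so $J_n\ge m[\phi(c+b)-\phi(c-b)]$. As $\phi$ is strictly increasing, (4.5) shows that $K(c-2b,c+2b)$ is integrable.

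Next take $b=\lambda/p$. If $|A_k|>\lambda$ for some $k\le n$, then $J_n\ge p(\lambda-b)^{p-1}$. Thus (4.5) gives

$$(1-1/p)^{p-1}\lambda^p\mu[M>\lambda]\le\|F\|_p^p,$$

and $(1-1/p)^{p-1}\ge1/e$. Convergence follows as in Theorem 4.1. ∎

We turn to the $r$-variation

$$V_r=\sup_{n_0<\cdots<n_m}\Big(\sum_{i=1}^m|A_{n_i}-A_{n_{i-1}}|^r\Big)^{1/r}.$$

For the averages of a measure preserving transformation and $r>2$, one has $\|V_r\|_p\le C\|F\|_p$ for all $1<p<\infty$. This is due to Bourgain [5] for $p=2$, and to Jones, Kaufman, Rosenblatt and Wierdl [13] in general. The use of crossing inequalities to count fluctuations is also known; see [14].

THEOREM 4.3. *Let $2<r<\infty$. There are constants $C_r$ and $C_{p,r}$ such that, for every $U:L_1\to L_1$ which reduces $L_1$ and $L_\infty$ distances and every $X\in L_1$,*

$$\lambda\,\mu[V_r>\lambda]\le C_r\|F\|_1\quad(\lambda>0),\qquad\|V_r\|_p\le C_{p,r}\|F\|_p\quad(1<p\le r).$$

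*For $r<p<\infty$ there is no such constant $C_{p,r}$, even for order preserving operators on spaces of two points.*

PROOF. In this proof $C$ denotes constants depending only on $r$. An open interval of length $d$ contains an open interval of length $d/2$ which omits $0$. The pairs $(b,c)$ for which $[c-b,c+b]$ lies in the smaller interval satisfy $b<|c|$. The integral of $b^{r-2}$ over these pairs is $\int_0^{d/4}b^{r-2}(d/2-2b)\,db$, a positive multiple of $d^r$.

Apply this to the interval between $A_{n_{i-1}}$ and $A_{n_i}$, and sum over $i$. A given $[c-b,c+b]$ is counted at most $K(c-b,c+b)$ times, and only if $|c|<M$. Hence

$$V_r^r\le C\int_{|c|<M}\int_0^{|c|}b^{r-2}K(c-b,c+b)\,db\,dc .$$

Since $r>2$, the function $b^{r-3}$ is integrable at $0$. So (4.1) gives, for $0<\lambda\le\infty$,

$$\int_{[M\le\lambda]}V_r^r\,d\mu\le C\int_0^\lambda c^{r-2}\int(|F|-c)^+d\mu\,dc\le C\int|F|\,(|F|\wedge\lambda)^{r-1}d\mu .$$

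The choice $\lambda=\infty$ settles the case $p=r$. For finite $\lambda$, (4.2) with $b=c=\lambda/2$ gives $\mu[M>\lambda]\le(2/\lambda)\int(|F|-\lambda/2)^+d\mu$. Together with Chebyshev's inequality this yields

$$\mu[V_r>\lambda]\le C\int\min\{|F|/\lambda,\ (|F|/\lambda)^r\}\,d\mu .$$

The weak inequality is immediate. Integration against $p\lambda^{p-1}d\lambda$ gives the strong inequality for $1<p<r$.

For the last statement, fix a positive integer $m$. Give the points $1$ and $2$ the masses $1$ and $\epsilon=1/m$. Let $\eta_0,\eta_1,\dots$ consist of $m$ runs of zeros alternating with $m$ runs of ones, beginning with zeros and ending with an infinite run. Make the runs so long that the arithmetic means of the sequence fall below $1/4$ in each run of zeros and exceed $3/4$ in each run of ones.

Let $a_n$ and $d_n$ count the ascents and descents among $\eta_0,\dots,\eta_n$. Then $\eta_n=a_n-d_n$ and $\epsilon a_n\le1$. Set

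$$x_0=y_0=0,\qquad x_{n+1}=x_n+6-\epsilon a_n,\qquad y_{n+1}=y_n+2+\eta_n .$$

Both $y_n$ and $x_n-y_n$ increase by at least $2$ at each step. Linear interpolation therefore gives nondecreasing functions $\psi$ and $\chi$, zero on $(-\infty,0]$ and with Lipschitz constant at most $1/2$, such that $\psi(x_n-y_n)=a_n$ and $\chi(y_n)=d_n$. Define

$$U(z_1,z_2)=\big(z_1+6-\epsilon\psi(z_1-z_2),\ \ z_2+2+\psi(z_1-z_2)-\chi(z_2)\big).$$

For any $Y$ and $Z$ there are $s,t\in[0,1/2]$ with

$$UY-UZ=\begin{pmatrix}1-\epsilon s&\epsilon s\\ s&1-s-t\end{pmatrix}(Y-Z).$$

This matrix has nonnegative entries and row sums at most $1$. Multiplying it on the left by the row of masses $(1,\epsilon)$ gives $(1,\epsilon(1-t))$. So $U$ preserves order and reduces $L_\infty$ and $L_1$ distances.

With $X=0$ we have $F=(6,2)$ and $S_n=(x_n,y_n)$. At the second point $A_n=2+(\eta_0+\cdots+\eta_{n-1})/n$, so that $V_r\ge m^{1/r}/2$ there. Thus $\|V_r\|_p\ge m^{1/r-1/p}/2$, while $\|F\|_p\le8$. For $p>r$ the ratio is unbounded in $m$. ∎

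**5. Applications.** The first application returns to the extremum problems of [6]. Suppose that $F\in L_2$ is to be fitted by least squares under several restrictions, each of which is easy to impose alone. Let the restrictions be closed convex cones $\mathcal C_1,\dots,\mathcal C_k$ in $L_2$, each closed under $\vee$ and $\wedge$.

One may take $\mathcal C_i=L_2(\mathfrak M_i)$ for σ-lattices $\mathfrak M_i$. More generally, one may require that $Z/w_i$ be $\mathfrak M_i$-measurable, where $w_i$ is a given positive function. In that case the projection on $\mathcal C_i$ need not reduce $L_1$ or $L_\infty$ distance. Let $T$ be the composite of the $k$ projections, and define

$$A_1=F,\qquad A_{n+1}=(F+n\,TA_n)/(n+1).$$

Convergence of this iteration in norm is due to Wittmann [21].

COROLLARY 5.1. *The sequence $A_n$ converges almost everywhere to the projection of $F$ on $\mathcal C=\bigcap_i\mathcal C_i$, and $\|\sup_n|A_n|\|_2\le2\|F\|_2$.*

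PROOF. Each projection reduces $L_2$ distance ([6], Theorem 2.3). To see that it preserves order, let $Z\le Z'$ have projections $Y$ and $Y'$, and set $D=(Y-Y')^+$. Both $Y-D$ and $Y'+D$ belong to the cone, so $(Z-Y,D)\ge0\ge(Z'-Y',D)$. Hence $\|D\|_2^2\le(Z-Z',D)\le0$.

Since $T$ is positively homogeneous, the $A_n$ are the averages (1.1) for $UZ=F+TZ$ and $X=0$. Theorem 3.2 applies, and it remains to identify the limit.

The recursion gives $TA_\infty=A_\infty$. Projection on a cone strictly decreases the norm of any point which it moves, so $A_\infty\in\mathcal C$. For $Z\in\mathcal C$ we have $(TS_n,Z)\ge(S_n,Z)$ by (2.4) of [6]. Thus $(S_n,Z)\ge n(F,Z)$, and $(F-A_\infty,Z)\le0$.

From $\|S_{n+1}-F\|_2\le\|S_n\|_2$ we get $\|S_{n+1}\|_2^2-\|S_n\|_2^2\le2(F,S_{n+1})$. Sum over $n<N$, divide by $N^2$, and let $N\to\infty$. This gives $(F-A_\infty,A_\infty)\ge0$, and hence equality. Corollary 2.3 of [6] now identifies $A_\infty$ as the projection. ∎

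The second application is to stationary random products. Karlsson and Margulis [15] proved a law of large numbers in norm for such products on uniformly convex spaces, under a first moment condition. For order preserving operators, a $p$th moment gives convergence at almost every point.

COROLLARY 5.2. *Let $\tau$ be a measure preserving transformation of a probability space $(\Theta,\nu)$, and let $1<p<\infty$. For each $\theta$ let $U_\theta:L_p\to L_p$ preserve order and reduce $L_p$ distance. Suppose that $\theta\mapsto U_\theta Z$ is strongly measurable for each $Z$, and that $\int\|U_\theta0\|_p^p\,d\nu<\infty$. Then*

$$n^{-1}\,U_\theta U_{\tau\theta}\cdots U_{\tau^{n-1}\theta}\,0$$

*converges almost everywhere with respect to $\nu\times\mu$, and is dominated by an element of $L_p(\nu\times\mu)$.*

PROOF. Regard an element $Z$ of $L_p(\nu\times\mu)$ as an $L_p$-valued function of $\theta$, and set $(UZ)(\theta)=U_\theta(Z(\tau\theta))$. Approximation by simple functions shows that $UZ$ is strongly measurable. The operator $U$ maps $L_p(\nu\times\mu)$ into itself, preserves order and reduces distance. Apply Theorem 3.2 with $X=0$. ∎

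The last application uses the fact that the bounds (4.1) and (4.2) do not depend on the length of a time step. They therefore give a differentiation theorem as well as an ergodic theorem. Semigroups of the following kind include those generated by the completely accretive operators of Bénilan and Crandall [3], when they act on all of $L_1$.

COROLLARY 5.3. *Let $U_t:L_1\to L_1$, $t>0$, reduce $L_1$ and $L_\infty$ distances, and let $U_{s+t}=U_sU_t$. Suppose that $X\in L_1$ and $\|U_tX-X\|_1\le\kappa t$ for all $t$, where $\kappa<\infty$. Then $D_t=(U_tX-X)/t$ has a finite limit almost everywhere as $t\to0$, and also as $t\to\infty$, through the rationals.*

PROOF. Apply (4.1) and (4.2) to $U_h$, where $h=1/m!$, noting that $D_{nh}=A_n/h$. The number of crossings of $[c-b,c+b]$ by $\{D_{nh}\}$ has integral at most $\kappa/b$. The set where $\sup_n|D_{nh}|>b$ has measure at most $\kappa/b$.

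As $m\to\infty$ the grids $\{nh\}$ increase to the positive rationals, and both bounds persist by monotone convergence. At almost every point, then, $t\mapsto D_t$ is bounded on the positive rationals and crosses each nondegenerate rational interval finitely often. Both limits therefore exist. ∎

The limit at $t=0$ need not be a limit in $L_1$. For translations of the line and an integrable $X$ of bounded variation, the corollary is a form of Lebesgue's theorem that $X$ is differentiable almost everywhere.
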